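# Worst-Case Mixing Time of Data Augmentation for the Multivariate Student's t Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the standard Gibbs sampler for robust Bayesian estimation of location and scatter can mix on arbitrary data. The likelihood is Student's t with $\nu$ degrees of freedom. Earlier work proved geometric ergodicity under conditions such as $\nu>n+1$, without a polynomial bound on the rate. For $\nu\ge1$, we show that the posterior of the latent weights is log-concave in suitable coordinates, whatever the data. On any $n\ge2(\nu+d)+1$ points of $\mathbb R^d$ in general position, the sampler then mixes from a cold start in $O(ndL^2)$ iterations, where $L$ is the logarithm of an affine invariant condition number. For integer $\nu$, this order is attained in the worst case over data and admissible starts, and a polynomial bound holds whenever the posterior is proper. For every $\nu<1$, the relaxation time can be exponential. On high-dimensional Gaussian data with few outliers, the parameter-expanded sampler has relaxation time $O(1)$.

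## 1 Introduction

Replacing a Gaussian likelihood by Student's t is a standard way to make a probabilistic model tolerate outliers [1]. Its basic instance is the estimation of a location $\mu$ and a scatter matrix $\Sigma$ from $y_1,\dots,y_n\in\mathbb R^d$. Under the usual prior $|\Sigma|^{-(d+1)/2}d\mu\,d\Sigma$, the posterior of $\theta=(\mu,\Sigma)$ is

$$\pi(\theta)\propto|\Sigma|^{-\frac{n+d+1}2}\prod_{i=1}^nq_i(\theta)^{-\alpha},\qquad q_i(\theta):=\nu+(y_i-\mu)^\top\Sigma^{-1}(y_i-\mu),\qquad\alpha:=\frac{\nu+d}2.\tag{1}$$

It is sampled by *data augmentation* (DA), which gives each observation a latent weight and alternately redraws the weights and $\theta$. This sampler and its *parameter-expanded* version (PX-DA) are standard examples of the method [2].

The model is chosen when the data cannot be trusted, so a guarantee for the sampler should hold for arbitrary data. The theory of log-concave sampling does not apply to (1) directly, since its tails are polynomial. Drift arguments give geometric ergodicity for $\nu>n+1$, and Hobert, Jung, Khare and Qin [5] ask whether this restriction is needed. For practical values such as $\nu=4$, we know of no earlier bound polynomial in $n$ and $d$, for these or any other samplers.

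We obtain three kinds of results. **1.** For $\nu\ge1$, we bound the mixing time on every data set with a proper posterior (Theorem 3.1). In general position, the bound is $O(ndL^2)$ (Theorem 3.2). **2.** Outliers can force the order $ndL^2$ (Theorem 4.1), and no polynomial bound holds for any $\nu<1$ (Theorem 4.2). **3.** In high dimension, we identify the relaxation time of PX-DA, up to a constant, from a Hessian at a single point (Theorem 5.1). It is $O(1)$ for Gaussian data with few outliers (Corollary 5.1).

### 1.1 Main idea

We integrate out $\theta$ and study the logarithms $u_i$ of the weights. Put $\hat y_i:=(1,y_i)\in\mathbb R^{d+1}$. Apart from an independent common scale, the law of $u$ has the energy

$$V(u):=a\ln\sum_ie^{u_i}+b\ln\det\sum_ie^{u_i}\hat y_i\hat y_i^\top-\alpha\sum_iu_i,\qquad a:=\frac{n(\nu-1)+d+1}2,\quad b:=\frac{n-1}2.\tag{2}$$

Both logarithmic terms are convex, so $V$ is convex for all data when $\nu\ge1$.

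We measure distances in the maximum norm. In this norm, the conditional law of $\theta$ changes appreciably only when $u$ moves by at least about $(nd)^{-1/2}$. An outlier enters only through the logarithm of its distance, so the posterior of $u$ has width $O(L)$. The squared ratio of these lengths is $ndL^2$.

The lower bounds come from the slope of $V$ along a direction that separates a group of points from the rest. A critical number of outliers makes this slope vanish, and the chain must diffuse along a flat valley. For $\nu<1$, the coefficient $a$ becomes negative, and several deep wells can coexist.

### 1.2 Related work

Marchev and Hobert [3] gave the first convergence analysis for (1). Roy and Hobert [4] and Hobert et al. [5] extended it to regression and to other scale mixtures. Hamura [6] treats conjugate priors and gives a further sufficient condition for the improper prior. De la Cruz and Humeniy [7] treat heavy-tailed regression and mixed models. These works establish geometric or uniform ergodicity. Quantitative bounds for data augmentation are known for probit, logit and lasso regression [8, 9, 10]. The heavy-tailed targets in [11] include the t distribution itself, but not the posterior (1).

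Several ingredients are borrowed. The lifting $y_i\mapsto\hat y_i$ and the role of $\nu=1$ in maximum likelihood are due to Kent and Tyler [12]. The marginal law of the weights appears in [4], and propriety is studied in [13]. Convexity of the log-determinant in (2) is classical [14]; Spencer and Zirnbauer [15] used such convexity after a Gaussian integration in a hyperbolic sigma model. Lemma A.1 adapts arguments of Bobkov [16] and Bobkov and Ledoux [17]. Combining isoperimetry with the stability of a conditional law is also the strategy of [9]. The comparison with EM in Sec. 5 is a familiar approximation [2, 18], and the spectral condition there resembles those used for operator scaling and Tyler's estimator [19, 20].

## 2 The data augmentation approach

Throughout, the data affinely span $\mathbb R^d$, which is necessary for propriety. The letters $C,c$ denote positive absolute constants, and $\operatorname{osc}v:=\max_iv_i-\min_iv_i$.

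### 2.1 DA update

Let $z_i=e^{u_i}$. The posterior (1) is the marginal of

$$\pi(\theta,u)\propto|\Sigma|^{-\frac{n+d+1}2}\prod_iz_i^\alpha e^{-z_iq_i(\theta)/2}.\tag{3}$$

The symbols $\mathbb P$ and $\mathbb E$ refer to this joint law. Under it, the variables $\xi_i:=z_iq_i(\theta)/2$ are i.i.d. $\mathrm{Gamma}(\alpha,1)$ and *independent of $\theta$*. Put

$$S:=\sum_iz_i,\qquad\bar y:=\frac1S\sum_iz_iy_i,\qquad W:=\sum_iz_i(y_i-\bar y)(y_i-\bar y)^\top.$$

One iteration costs $O(nd^2)$ operations and consists of the following steps.

1. Draw $\xi_1,\dots,\xi_n$ and set $z_i=2\xi_i/q_i(\theta)$.
2. (PX-DA only.) Rescale $z$ so that $S$ equals a fresh gamma variable with shape $n\nu/2$ and rate $\nu/2$.
3. Draw $\Sigma^{-1}\sim\mathrm{Wishart}(n-1,W^{-1})$ and then $\mu\sim N(\bar y,\Sigma/S)$.

The *standard start* is step 3 with all $z_i=1$, that is, a draw from the nonrobust Gaussian posterior.

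### 2.2 Explicit law of the weights

Let $M:=\sum_iz_i\hat y_i\hat y_i^\top$ and $D:=\det M=S\det W$. The normal and Wishart integrals give

$$Z(z):=\int|\Sigma|^{-\frac{n+d+1}2}e^{-\sum_iz_i(q_i-\nu)/2}\,d\theta\ \propto\ S^{-d/2}(\det W)^{-b}=S^{b-d/2}D^{-b}.\tag{4}$$

Hence $\pi(u)\propto e^{-V(u)}S^{n\nu/2}e^{-\nu S/2}$. Since

$$a+b(d+1)=n\alpha,\tag{5}$$

$V$ is invariant under adding a constant to all $u_i$. We therefore use the coordinates $x=(w,s)$, where $w$ is the projection of $u$ onto $\mathcal H:=\mathbf 1^\perp$ and $s:=\ln(S/n)$. The Jacobian is constant, so

$$\pi(w,s)\propto\exp\Big(-V(w)-\frac{n\nu}2(e^s-s)\Big).\tag{6}$$

In particular, $w$ and $s$ are independent, and PX-DA is the two-block Gibbs sampler for $(\theta,w)$.

For a nonempty $J\subsetneq\{1,\dots,n\}$, let $k(J)$ be the codimension of the affine hull of $\{y_i:i\in J\}$. Set

$$\gamma(J):=\alpha(n-|J|)-b\,k(J),\qquad\gamma:=\min_J\gamma(J).$$

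**Lemma 2.1.** *The posterior is proper if and only if $\gamma>0$. If it is proper and $\nu\ge1$, then (6) is log-concave.*

*Proof.* Let $\Delta_B:=\det(\hat y_i)_{i\in B}$. By the Cauchy–Binet formula,

$$D=\sum_{|B|=d+1}\Delta_B^2\exp\Big(\sum_{i\in B}u_i\Big).\tag{7}$$

Thus $\ln D$, like $\ln S$, is convex, which gives the second claim. Order the coordinates as $u_{(1)}\ge\dots\ge u_{(n)}$, and let $J_j$ index the $j$ largest. The largest exponent in (7) with $\Delta_B\ne0$ is attained by the greedy basis. Together with (5), this gives

$$V(u)=\sum_{j<n}\gamma(J_j)\,(u_{(j)}-u_{(j+1)})+O(1)$$

for fixed data. The first claim follows. ∎

In general position (all $\Delta_B\ne0$), we have $\gamma\ge\nu/2$. Indeed, $2\gamma(J)=\nu(n-j)+(j-1)(n-1-d)$ for $|J|=j\le d$, and $k(J)=0$ for larger sets. For integer $\nu$, propriety alone gives $\gamma\ge1/2$.

Let $p_i:=z_i/S$ and $P_{ij}:=\sqrt{z_iz_j}\,\hat y_i^\top M^{-1}\hat y_j$. The matrix $P$ is an orthogonal projection of rank $d+1$. Its diagonal satisfies

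$$\ell_i:=P_{ii}=\max_{f\ne0\text{ affine}}\frac{z_if(y_i)^2}{\sum_jz_jf(y_j)^2}\ \ge\ p_i.\tag{8}$$

With $\circ$ denoting the entrywise product,

$$\nabla V=ap+b\ell-\alpha\mathbf 1,\qquad\nabla^2V=a(\operatorname{diag}p-pp^\top)+b(\operatorname{diag}\ell-P\circ P).\tag{9}$$

We use the norm $\|x\|:=\operatorname{osc}w+|s|$ and its dual $\|\cdot\|_*$. Note that $\|u\|_\infty\le\|x\|$.

**Lemma 2.2.** *Let $g(\theta)$ be bounded and $h:=\mathbb E[g\mid u]$. As a function of $x$, it satisfies $\|\nabla h\|_*^2\le nd\operatorname{Var}(g\mid u)$.*

*Proof.* The derivative of $h$ in a direction $v$ of the $u$-space is $-\operatorname{Cov}(g,\langle v,\xi\rangle\mid u)$. By (4),

$$\operatorname{Cov}(\xi_i,\xi_j\mid u)=z_iz_j\,\partial_{z_i}\partial_{z_j}\ln Z=bP_{ij}^2-(b-d/2)p_ip_j.$$

Since $b\ge d/2$ and $\sum_{i,j}P_{ij}^2=d+1$, we get $\operatorname{Var}(\langle v,\xi\rangle\mid u)\le b(d+1)\|v\|_\infty^2\le nd\|v\|_\infty^2$. Finally, $du=dw+(ds-\langle p,dw\rangle)\mathbf 1$, so $\|du\|_\infty\le\|dx\|$. The Cauchy–Schwarz inequality concludes the proof. ∎

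Both chains on $\theta$ are reversible and positive semidefinite. The *relaxation time* $t_{\rm rel}$ is the inverse of the spectral gap. For DA, it equals [21]

$$t_{\rm rel}=\sup_g\frac{\operatorname{Var}g(\theta)}{\mathbb E\operatorname{Var}(g\mid u)}=\sup_f\frac{\operatorname{Var}f(u)}{\mathbb E\operatorname{Var}(f\mid\theta)}.\tag{10}$$

For PX-DA, one replaces $u$ by $w$, which can only decrease $t_{\rm rel}$.

## 3 Mixing on arbitrary data

Let $\kappa\ge1$ be the largest absolute barycentric coordinate of a data point with respect to a nondegenerate simplex of data points. Put

$$L:=\ln\big((\nu+d)\,n\,\kappa\big).$$

This quantity is affine invariant and polynomially bounded in the length of the input. If the coordinates are integers of modulus at most $2^N$, then Cramer's rule and Hadamard's inequality give $\ln\kappa\le(d+1)(N+\ln(d+1))$.

The first theorem allows repeated points and any other degeneracy compatible with propriety.

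**Theorem 3.1.** *Let $\nu\ge1$, let the posterior be proper, and put $R_0:=dL/\min(\gamma,1)$. Then DA and PX-DA satisfy $t_{\rm rel}\le CndR_0^2$. From the standard start, they are within total variation distance $\varepsilon$ of the posterior after $CndR_0^2\,\big(ndR_0+\ln(1/\varepsilon)\big)$ iterations.*

The proof is in Appendix B. For integer $\nu$, we have $R_0\le2dL$, so the number of iterations is polynomial in the length of the input. The sharp bound needs the following condition, which restricts neither the number nor the size of the outliers.

**Condition 3.1.** The data are in general position, and $n\ge2(\nu+d)+1$.

Under this condition, the standard start has density at most $\exp(C_1ndL)$ with respect to $\pi$, for an absolute constant $C_1\ge1$ (Lemmas A.2 and A.3). We call every initial law with this property *admissible*.

**Theorem 3.2.** *Let $\nu\ge1$ and let Condition 3.1 hold. Then DA and PX-DA satisfy $t_{\rm rel}\le CndL^2$. From any admissible start, they are within total variation distance $\varepsilon$ of the posterior after*

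$$CndL^2\ln(e/\varepsilon)$$

*iterations.*

The proof is in Appendix C. The cold start costs only a constant factor over the bound on the relaxation time.

## 4 Slowdown by outliers and the threshold $\nu=1$

The next theorem shows that almost every data set can be made slow by moving some of its points.

**Theorem 4.1.** *Let $\nu\ge1$, $j\ge2$ and $1\le k\le\lceil d/2\rceil$ be integers, and let $n=j(\nu+d)+1$. Take Lebesgue-almost any data set and multiply the last $k$ coordinates of its first $jk$ points by $e^\lambda$. As $\lambda\to\infty$, Condition 3.1 eventually holds, $L=\lambda+O(1)$, and both samplers eventually satisfy*

$$t_{\rm rel}\ge c\,nkL^2.$$

*Moreover, from some start with density at most $4$, the total variation distance exceeds $1/4$ for $c\,nkL^2$ iterations.*

The proof is in Appendix D. With $k=\lceil d/2\rceil$, the worst-case relaxation time and the worst-case mixing time over admissible starts both have order $ndL^2$, for these $\nu,n$ and large $L$.

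Below $\nu=1$, the dependence on $nL$ becomes exponential in every fixed dimension.

**Theorem 4.2.** *Let $0<\nu<1$ and $n=m(d+1)$, with an integer $m\ge\max\{d+1,\,2/(1-\nu)\}$. There are data sets in general position, with $L$ arbitrarily large, on which both samplers satisfy*

$$t_{\rm rel}\ge\exp\Big(\frac{\nu(1-\nu)}{10(d+1)}\,nL\Big).$$

The proof is in Appendix E.

## 5 Dimension-free relaxation with few outliers

We now turn to data that are far from the worst case. Given $u^\circ\in\mathbb R^n$, let $\varrho$ be the smallest eigenvalue of $\alpha^{-1}\nabla^2V(u^\circ)$ on $\mathcal H$. If $u^\circ$ minimizes $V$, then $1-\varrho$ is the local convergence rate of the EM-type iteration $z_i\mapsto\alpha z_i/(ap_i+b\ell_i)$. The following condition can be checked from the data; $c_0$ and $C_0$ are suitable absolute constants.

**Condition 5.1.** We have $\alpha\le n$, $\ \varrho^2\alpha\ge C_0\ln^3n$, and $\|\nabla V(u^\circ)\|_\infty\le c_0\varrho\alpha/\ln n$.

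**Theorem 5.1.** *Let $\nu\ge1$, let the posterior be proper, and let Condition 5.1 hold. Then PX-DA satisfies $c/\varrho\le t_{\rm rel}\le C/\varrho$.*

**Corollary 5.1.** *Let $\nu\ge1$, $d\ge C\ln^3n$ and $n\ge C(\nu+d)\ln^2n$. Suppose the data consist of an i.i.d. sample from a nondegenerate Gaussian and at most $cn/((\nu+d)\ln n)$ arbitrary points, which may depend on that sample. With probability at least $1-1/n$, the posterior is proper and PX-DA has $t_{\rm rel}\le C$.*

Both statements are proved in Appendix F. The corollary allows far fewer observations than parameters. Its number of outliers is optimal up to the logarithm: by Theorem 4.1 with $k=1$, a set of $(n-1)/(\nu+d)$ outliers can make $t_{\rm rel}$ arbitrarily large.

## 6 Conclusion

For $\nu\ge1$, the latent weights of the multivariate Student's t model have a log-concave posterior in the coordinates (6). This gives polynomial mixing without distributional assumptions, the worst-case order $ndL^2$, and constant relaxation time for PX-DA under light contamination. The value $\nu=1$ separates polynomial from exponential behavior.

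The matching lower bound is proved for integer $\nu$, sample sizes $n\equiv1\pmod{\nu+d}$, and large $L$. We do not claim that the exponents in Theorem 3.1 are optimal. Informative priors and an unknown $\nu$ are not covered.

## A Auxiliary results

### A.1 Two inequalities for log-concave laws

Write $\operatorname{Ent}F:=\mathbb E[F\ln F]-\mathbb EF\,\ln\mathbb EF$.

**Lemma A.1.** *Let $x$ have a positive log-concave density on a finite-dimensional normed space. For every $r>0$ and every bounded Lipschitz $F\ge0$,*

$$\operatorname{Ent}F\le-\ln\mathbb P(\|x\|\le r)\cdot\mathbb EF+\mathbb E\big[(\|x\|+r)\|\nabla F\|_*\big].\tag{11}$$

*If, in addition,*

$$\mathbb P(\|x\|>Rt)\le e^{-t}\quad\text{for all }t\ge1,\tag{12}$$

*then $\operatorname{Var}f\le CR^2\,\mathbb E\|\nabla f\|_*^2$ for every bounded Lipschitz $f$.*

*Proof.* 1. By adding a constant and letting it tend to zero, we may assume $\inf F>0$. For $0<t<1/2$, put

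$$F_t(x):=\sup_{\|x'\|\le r}F\Big(x+\frac t{1-t}(x-x')\Big)^{1-t}.$$

Log-concavity and the Prékopa–Leindler inequality give $\mathbb EF_t\ge(\mathbb EF)^{1-t}\,\mathbb P(\|x\|\le r)^t$. The quotient $(F_t-F)/t$ is bounded by a multiple of $1+\|x\|$. Almost everywhere, its upper limit as $t\to0$ is at most $-F\ln F+(\|x\|+r)\|\nabla F\|_*$. Fatou's lemma yields (11).

2. Let $A$ have probability $\sigma\in(0,1/2]$ and finite boundary measure

$$\mathbb P^+(A):=\liminf_{\eta\to0}\frac{\mathbb P(\operatorname{dist}(x,A)<\eta)-\sigma}\eta.$$

Take $r=R\ln(100/\sigma)$, so that $\tau:=\mathbb P(\|x\|>r)\le\sigma/100$. Apply (11) to

$$F=\big(1-\operatorname{dist}(x,A)/\eta\big)_+\cdot\min\{1,(2-\|x\|/r)_+\}$$

and let $\eta\to0$. In the limit, the left side is at least $0.99\,\sigma\ln(1/\sigma)-\tau$, and the right side is at most $\tau+3r\,\mathbb P^+(A)+3\tau$. Hence $3r\,\mathbb P^+(A)\ge0.9\,\sigma\ln(1/\sigma)$, and so $\mathbb P^+(A)\ge\sigma/(30R)$.

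The co-area inequality $\mathbb E\|\nabla F\|_*\ge\int_0^\infty\mathbb P^+(F>t)\,dt$ (see [22]) now gives $\mathbb EF\le30R\,\mathbb E\|\nabla F\|_*$ whenever $F\ge0$ and $\mathbb P(F>0)\le1/2$. Apply this to $(f-\operatorname{med}f)_\pm^2$ and use the Cauchy–Schwarz inequality. ∎

### A.2 The range of the log-weights

A variable $G\sim\mathrm{Gamma}(k,1)$ satisfies the Chernoff bound $\mathbb P(|\ln(G/k)|>1+t)\le2e^{-kt}$. For $\nu\ge1$ and $\Xi:=\operatorname{osc}(\ln\xi_i)_i$, it follows that

$$\mathbb P(|s|>1+t)\le2e^{-nt/2},\qquad\mathbb P(\Xi>2+2t)\le2ne^{-t},\qquad\mathbb E\,\Xi^2\le CL^2.\tag{13}$$

**Lemma A.2.** *Let $\nu\ge1$. If the posterior is proper, then (12) holds with $R=CR_0$. Under Condition 3.1, it holds with $R=CL$, and there is a function $X(u)\ge0$ such that*

$$\|x\|\le5L+2X+\Xi,\qquad\mathbb P(X>t)\le2ne^{-nt/16}.\tag{14}$$

*Proof.* 1. Choose a basis $B$ among the $\hat y_i$ greedily, in decreasing order of $u_i$. Every $\hat y_i$ is a combination of basis vectors $\hat y_j$ with $u_j\ge u_i$, and the coefficients have modulus at most $\kappa$. For fixed $\theta$, the number $\sqrt{q_i}$ is a Euclidean norm of $\hat y_i$. By the triangle inequality, one of these $j$ satisfies $q_i\le(d+1)^2\kappa^2q_j\le e^{2L}q_j$. Since $z_i=2\xi_i/q_i$, we obtain

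$$u_i\in[u_j-2L-\Xi,\ u_j]\quad\text{for some }j\in B.\tag{15}$$

Thus $d+1$ intervals cover all coordinates. If $G$ is the largest spacing $u_{(j)}-u_{(j+1)}$, then

$$\operatorname{osc}u\le(d+1)(2L+\Xi)+dG.\tag{16}$$

2. We bound $G$. Let $O_J(t):=\{u:\min_Ju_i-\max_{J^c}u_i>t\}$. Extend a maximal affinely independent subset of $J$ to a simplex of data points. The affine functions $f$ vanishing at the $k(J)$ added vertices form a space of dimension $d+1-k(J)$. For such $f$ and $u\in O_J(t)$, expansion in barycentric coordinates gives

$$\sum_{i\notin J}z_if(y_i)^2\le n(d+1)\kappa^2e^{-t}\sum_iz_if(y_i)^2.$$

Now $\sum_{i\notin J}\ell_i$ is the trace of $M^{-1}\sum_{i\notin J}z_i\hat y_i\hat y_i^\top$, whose eigenvalues lie in $[0,1]$. The min-max principle therefore gives $\sum_{i\notin J}\ell_i\le k(J)+n(d+1)^2\kappa^2e^{-t}$. Also $\sum_{i\notin J}p_i\le ne^{-t}$. By (5) and (9),

$$\langle\nabla V,\mathbf 1_J\rangle=\alpha(n-|J|)-a\sum_{i\notin J}p_i-b\sum_{i\notin J}\ell_i\ \ge\ \gamma-\alpha n^3\kappa^2e^{-t}.$$

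This is at least $\gamma/2$ for $t\ge\Lambda:=\ln(2\alpha n^3\kappa^2/\gamma)$, and $\Lambda>0$ because $\gamma\le\alpha$.

Translation by $t\mathbf 1_J$ maps $O_J(\Lambda)$ onto $O_J(\Lambda+t)$. Both events depend only on $w$, whose density is proportional to $e^{-V}$. Hence $\mathbb P(O_J(\Lambda+t))\le e^{-\gamma t/2}\,\mathbb P(O_J(\Lambda))$. The sets $O_J(\Lambda)$ with a common value of $|J|$ are disjoint, so $\mathbb P(G>\Lambda+t)\le ne^{-\gamma t/2}$. Together with (13) and (16), this proves the first claim.

3. Assume Condition 3.1. Then $B$ indexes the $d+1$ largest coordinates, and (15) gives $u_{(n)}\ge u_{(d+2)}-2L-\Xi$.

Fix $i$, and let $\tau_i$ be the $(d+1)$th largest of the other coordinates. In (8), take the affine function that equals $1$ at $y_i$ and vanishes at the $d$ other points of largest weight. It is a barycentric coordinate, so $\ell_i\ge z_i/(z_i+n\kappa^2e^{\tau_i})$. If $u_i>\tau_i+2L$, then $\ell_i\ge3/4$. Since $b\ge2\alpha$, we then have

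$$\partial_iV\ge\tfrac34b-\alpha\ge b/4\ge n/16.$$

Translating the $i$th coordinate gives $\mathbb P(u_i>\tau_i+2L+t)\le e^{-nt/16}$. For the largest coordinate, $\tau_i=u_{(d+2)}$. A union bound and (13) now prove (14) with

$$X:=\max\{0,\ u_{(1)}-u_{(d+2)}-2L,\ |s|-1\}.$$

Finally, (13) and (14) imply (12) with $R=CL$. ∎

### A.3 The standard start

**Lemma A.3.** *Let $\nu\ge1$ and let (12) hold with $R\ge L$. Then the density of the standard start with respect to $\pi$ is at most $\exp(CndR)$.*

*Proof.* This density equals $\pi(u=0\mid\theta)/\pi(u=0)$. The numerator is at most $(\alpha^\alpha e^{-\alpha}/\Gamma(\alpha))^n\le\alpha^{n/2}$.

By (5) and (9), $\nabla V(0)=b(\ell-\frac{d+1}n\mathbf 1)$. Convexity gives $V(0)-V(u)\le nd\operatorname{osc}u$. The factor $S^{n\nu/2}e^{-\nu S/2}$ is largest at $S=n$, so $\pi(u)\le\pi(0)e^{nd\operatorname{osc}u}$. The event $\|x\|\le R$ has probability at least $1/2$ and lies in the cube $[-R,R]^n$. Therefore $1/2\le(2R)^ne^{ndR}\pi(0)$, and the claim follows. ∎

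## B Proof of Theorem 3.1

Let $g(\theta)$ be bounded and $h=\mathbb E[g\mid u]$. If (12) holds, Lemmas 2.1, 2.2 and A.1 give

$$\operatorname{Var}g=\mathbb E\operatorname{Var}(g\mid u)+\operatorname{Var}h\le(1+CndR^2)\,\mathbb E\operatorname{Var}(g\mid u).\tag{17}$$

Bounded functions are dense in $L^2$, so (10) and Lemma A.2 prove the bound on $t_{\rm rel}$. Let $g_t$ be the density with respect to $\pi$ after $t$ iterations. Then $\|g_t-1\|_{L^2}\le e^{-t/t_{\rm rel}}(\sup g_0)^{1/2}$, and Lemma A.3 completes the proof. ∎

## C Proof of Theorem 3.2

The bound on $t_{\rm rel}$ is (17) with $R=CL$. Put $K:=C_1ndL$ and $Y_t:=\ln\mathbb Eg_t^2$. We have $g_t\le e^K$ for all $t$, and $Y_0\le K$. It suffices to show that $Y_t<1$ after $CndL^2$ iterations, since the spectral gap then gives the theorem.

1. Fix $t$ with $Y_{t+1}\ge1$. Put

$$h:=\mathbb E[g_t\mid u],\qquad F:=h^2/\mathbb Eh^2,\qquad H:=\mathbb E[F\ln F],\qquad\delta:=Y_t-\ln\mathbb Eh^2.$$

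For both samplers, $g_{t+1}$ is obtained from $h$ by conditional expectations. Hence $Y_{t+1}\le\ln\mathbb Eh^2$ and $Y_t-Y_{t+1}\ge\delta\ge0$.

Since $\mathbb Eh=1$, Jensen's inequality gives $\mathbb E[F\ln h]\ge-\ln\mathbb E[F/h]=\ln\mathbb Eh^2$. Thus $H\ge\ln\mathbb Eh^2\ge Y_{t+1}\ge1$.

Suppose that $\delta\le1$. By Lemma 2.2, $\mathbb E\|\nabla h\|_*^2\le nd(e^\delta-1)\,\mathbb Eh^2$. Apply (11) with $r=R$, and note that $-\ln(1-e^{-1})<1/2$. The Cauchy–Schwarz inequality gives

$$H^2\le Cnd\,\delta\;\mathbb E\big[F(\|x\|+R)^2\big].\tag{18}$$

2. We estimate the last expectation using (14). The variable $\Xi_0:=(\|x\|-5L-2X)_+$ is a function of $u$, and $\Xi_0\le\Xi$. By Jensen's inequality and the independence of $\Xi$ and $\theta$,

$$\mathbb E[h^2\Xi_0^2]\le\mathbb E[g_t^2\,\Xi^2]=\mathbb Eg_t^2\cdot\mathbb E\,\Xi^2.$$

Since $\delta\le1$, this gives $\mathbb E[F\,\Xi_0^2]\le CL^2$.

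Next, $F\le e^{2K}$, so the tail bound in (14) gives $\mathbb E[FX^2;\,X>64K/n]\le C$. The same tail bound gives $\mathbb Ee^{nX/32}\le3n$. By the variational inequality for entropy, $\mathbb E[FX]\le32(H+\ln3n)/n$. Therefore

$$\mathbb E[FX^2]\le C+\frac{64K}n\cdot\frac{32(H+\ln3n)}n\le C\Big(L^2+\frac{dLH}n\Big).$$

Substitution into (18) yields $H^2\le C\delta\,(ndL^2+d^2LH)$.

3. Including the case $\delta>1$, we have proved that whenever $Y_{t+1}\ge1$,

$$Y_t-Y_{t+1}\ge c\min\Big\{1,\ \frac{Y_{t+1}^2}{ndL^2},\ \frac{Y_{t+1}}{d^2L}\Big\}.$$

The nonincreasing sequence $Y_t$ thus spends at most $C(2^j+2^{-j}ndL^2+d^2L)$ iterations in $[2^j,2^{j+1})$. There are at most $CL$ integers $j\ge0$ with $2^j\le K$. Summing over them gives at most $C(K+ndL^2+d^2L^2)\le CndL^2$ iterations. ∎

## D Proof of Theorem 4.1

In Appendices D and E, asymptotic notation refers to $\lambda\to\infty$ with everything else fixed.

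1. Let $O$ index the $jk$ modified points, and let $I$ index the others. Then

$$\alpha|O|=bk,\qquad k<|O|\le|I|,\qquad|I|>d+1.$$

Expand $\Delta_B$ along the last $k$ coordinates. It is a polynomial in $e^\lambda$ of degree $\min(|B\cap O|,k)$, and its leading coefficient is a nonzero polynomial in the original data. For almost every data set, none of these coefficients vanishes. The modified data are then in general position for large $\lambda$. Barycentric coordinates are ratios of minors whose index sets differ in one element, so $L=\lambda+O(1)$.

2. Let $\zeta$ be the mean of $u$ over $I$ minus its mean over $O$. Modulo constants, $u=v+\zeta\mathbf 1_I$, where $v$ has mean zero on both $I$ and $O$.

Keep only the terms $i\in I$ in $S$, and only the terms with $|B\cap O|=k$ in (7). This lowers $V$. By (5), the coefficient of $\zeta$ in the resulting expression is

$$a+b(d+1-k)-\alpha|I|=\alpha|O|-bk=0.$$

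Hence, uniformly in $v$ and $\zeta$,

$$V(u)-2\lambda kb\ge V_0(v)-o(1),\qquad V_0(v):=a\ln\sum_{i\in I}e^{v_i}+b\ln\sum_{|B\cap O|=k}c_B\,e^{\sum_{i\in B}v_i},\tag{19}$$

where $c_B>0$ are the squared leading coefficients.

The sum of the $k$ largest coordinates of $v$ in $O$ and the $d+1-k$ largest in $I$ is positive unless $v=0$. Thus $V_0$ grows linearly, and $Z_0:=\int e^{-V_0}dv<\infty$.

Now fix $v$ and $\sigma\in(0,1)$, and take $\zeta=2\lambda\sigma$. Up to a common factor, a term of (7) with $|B\cap O|=r$ has order $\exp\big(2\lambda(\min(r,k)-r\sigma)\big)$. This is largest only at $r=k$, so $V(u)-2\lambda kb\to V_0(v)$. By Fatou's lemma,

$$\iint e^{-V+2\lambda kb}\,dv\,d\zeta\ge(2-o(1))\lambda Z_0.$$

Together with (19), this shows that the density of $\zeta$ is at most $1/\lambda$ for large $\lambda$.

3. It follows that $\operatorname{Var}\zeta\ge\lambda^2/12$. On the other hand, $\operatorname{Var}\ln\xi_i\le2/\alpha$, so

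$$\operatorname{Var}(\zeta\mid\theta)\le\frac2\alpha\Big(\frac1{|I|}+\frac1{|O|}\Big)\le\frac4{bk}\le\frac{16}{nk}.$$

Since $\zeta$ is a function of $w$, formula (10) gives the bound on $t_{\rm rel}$ for both samplers.

Consider the stationary chain $\zeta_0,\theta_0,\zeta_1,\theta_1,\dots$. The spectral theorem gives $\mathbb E(\zeta_t-\zeta_0)^2\le2t\,\mathbb E\operatorname{Var}(\zeta\mid\theta)\le32t/(nk)$. Condition on $\zeta_0$ being below its lower quartile. Then $\theta_0$ has density at most $4$. The quartile is at distance at least $\lambda/4$ from the median. By Markov's inequality, $\zeta_t$ exceeds the median with conditional probability at most $1/5$ for $t\le cnk\lambda^2$. As $\zeta_t$ is drawn from $\theta_{t-1}$, the law of $\theta_{t-1}$ is at distance at least $3/10$ from $\pi$. ∎

## E Proof of Theorem 4.2

1. Split the indices into clusters $J_0,\dots,J_d$ of size $m$, and let $e_0,\dots,e_d$ be the vertices of a simplex. For $i\in J_j$, put $y_i=e_j+e^{-\lambda}y_i^0$, with generic $y_i^0$. If $B$ meets $r$ clusters, subtracting rows within clusters shows that $|\Delta_B|\asymp e^{-\lambda(d+1-r)}$. Hence the data are in general position and $L=\lambda+O(1)$. Put

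$$\beta:=b-\alpha m=-\frac a{d+1}=\frac{m(1-\nu)-1}2\ \ge\ \frac{m(1-\nu)}4.$$

At $u=2\lambda\mathbf 1_{J_j}$, every term in (7) is $O(e^{2\lambda})$. Therefore

$$V(u)\le2\lambda(a+b-\alpha m)+O(1)=-2d\beta\lambda+O(1).$$

By (9), $\nabla V$ is bounded uniformly in $\lambda$. The unit ball in $\mathcal H$ around each of these $d+1$ points thus has $e^{-V}$-mass at least $e^{2d\beta\lambda-O(1)}$.

2. Let $\hat u_j$ and $\bar u_j$ be the maximum and the mean of $u$ on $J_j$. Put $\delta_j:=\max_l\hat u_l-\hat u_j$ and $T:=\sum_j(\hat u_j-\bar u_j)$. The simplex formed by the cluster maxima gives

$$\ln D\ge\sum_j\hat u_j-O(1).$$

Now replace the vertices from clusters with $\delta_j>2\lambda$ by the next largest points of the top cluster. There are at most $d\le m-1$ replacements, and the total deficit of the new coordinates from the maximum is at most $dmT/(m-1)$. Hence

$$\ln D\ge\sum_j\hat u_j+\sum_j(\delta_j-2\lambda)_+-\frac{dmT}{m-1}-O(1).$$

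Insert these two bounds into (2) with weights $b-\frac{m-1}2$ and $\frac{m-1}2$. Using $\frac{m-1}2-\beta=\frac{m\nu}2$, we obtain

$$V(u)\ge-\beta\sum_j\min(\delta_j,2\lambda)+\frac{m\nu}2\Big(T+\sum_j(\delta_j-2\lambda)_+\Big)-O(1).\tag{20}$$

Once the positions of the maxima are fixed, we integrate over the $d$ numbers $\delta_j$ of the lower clusters and over the deficits $\hat u_j-u_i$, whose sum is $mT$. By (20), the total $e^{-V}$-mass is $O(\lambda^de^{2d\beta\lambda})$.

3. Let $\zeta:=\bar u_0-\max_{j\ge1}\bar u_j$ and $f:=\mathbf 1\{\zeta>0\}$. The balls of step 1 with $j=0$ and $j=1$ have $f=1$ and $f=0$, respectively. Hence $1/\operatorname{Var}f=O(\lambda^{2d})$.

If $|\zeta|\le\lambda/2$, the two largest $\hat u_j$ differ by at most $\lambda/2+T$. So either $T\ge\lambda/2$, or a cluster other than the top one has $\delta_j\le\lambda$. Integrating (20) in both cases gives

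$$\mathbb P(|\zeta|\le\lambda/2)=O\big(\lambda^d(e^{-m\nu\lambda/8}+e^{-\beta\lambda})\big).$$

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\theta$. If $|\zeta-\zeta'|\ge\lambda$, then $|\sum_{i\in J_j}\ln(\xi_i/\xi_i')|\ge m\lambda/2$ for some $j$. Since $\mathbb E(\xi_i/\xi_i')^{\alpha/2}<\infty$, this has probability $O(e^{-m\alpha\lambda/4})$. Consequently,

$$\mathbb E\operatorname{Var}(f\mid\theta)=\mathbb P(\zeta>0\ge\zeta')\le2\,\mathbb P(|\zeta|\le\lambda/2)+\mathbb P(|\zeta-\zeta'|\ge\lambda)=O\big(\lambda^de^{-m\nu(1-\nu)\lambda/8}\big).$$

The function $f$ depends only on $w$, so (10) proves the theorem for both samplers. ∎

## F Proofs of Theorem 5.1 and Corollary 5.1

### F.1 Proof of Theorem 5.1

Here $\mathcal H$ carries the Euclidean norm. Taking the trace in (9) shows that $\varrho\le2$.

1. Let $\omega:=\xi/\sum_i\xi_i$ and $\chi:=n\alpha\,\omega=\mathbb E[\xi\mid\omega]$. Given $\theta$, the density of $w$ is a constant times $\prod_i\omega_i^\alpha$, where $\omega_i=z_iq_i/\sum_jz_jq_j$. Differentiating its integral over $\theta$ gives

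$$\bar\chi:=\mathbb E[\chi\mid w]=\alpha\mathbf 1+\nabla V,\qquad\nabla^2V+\operatorname{Cov}(\chi\mid w)=\operatorname{diag}\bar\chi-n\alpha\,\mathbb E[\omega\omega^\top\mid w].$$

Both terms on the left of the second identity are positive semidefinite. Hence

$$\nabla^2V\preceq\operatorname{diag}\bar\chi,\qquad\operatorname{Cov}(\chi\mid w)\preceq\operatorname{diag}\bar\chi.\tag{21}$$

We have $\mathbb Ee^{t(\xi_i-\alpha)}\le e^{\alpha t^2}$ for $|t|\le1/2$. By Jensen's inequality, the same bound holds for $\chi_i-\alpha$ and for $\partial_iV$. Let $A:=\{\|\chi\|_\infty\ge4\alpha\}$. If $C_0$ is large enough in terms of $c_0$, then

$$\mathbb P\big(\|\nabla V\|_\infty>c_0\varrho\alpha/\ln n\big)\le n^{-8},\qquad\mathbb P(A)\le n^{-8}.\tag{22}$$

2. The Hessian is stable in the maximum norm. Indeed,

$$v^\top(\operatorname{diag}\ell-P\circ P)v=\|(I-P)\operatorname{diag}(v)P\|_F^2=\min_N\sum_iz_i\,\big|M^{-1/2}(v_i\hat y_i-N\hat y_i)\big|^2,$$

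where $N$ ranges over square matrices. Likewise, $v^\top(\operatorname{diag}p-pp^\top)v=\min_t\sum_iz_i(v_i-t)^2/S$. Comparing the weights and the matrices $M$ at $u$ and $u^\circ$, we obtain

$$e^{-\operatorname{osc}(u-u^\circ)}\,\nabla^2V(u^\circ)\preceq\nabla^2V(u)\preceq e^{\operatorname{osc}(u-u^\circ)}\,\nabla^2V(u^\circ).\tag{23}$$

Let $\Omega:=\{w:\operatorname{osc}(w-u^\circ)\le1\}$. By (9), $\nabla^2V$ is a graph Laplacian, so its heat semigroup contracts the maximum norm. On $\Omega$, for $v\in\mathcal H$,

$$\|(\nabla^2V)^{-1}v\|_\infty\le\|v\|_\infty\int_0^\infty\min\{1,\sqrt n\,e^{-t\varrho\alpha/e}\}\,dt\le\frac{C\ln n}{\varrho\alpha}\|v\|_\infty.\tag{24}$$

By (23), the Hessian is positive definite throughout $\mathcal H$. Thus $\nabla V$ is a diffeomorphism of $\mathcal H$ onto an open convex set. Suppose $\|\nabla V(w)\|_\infty\le c_0\varrho\alpha/\ln n$, and follow the preimage of the segment from $\nabla V(u^\circ)$ to $\nabla V(w)$ in unit time. For small $c_0$, (24) shows that the oscillation of its velocity is below $1$ while it stays in $\Omega$. It therefore never leaves $\Omega$. By (22), $\mathbb P(\Omega^c)\le n^{-8}$.

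3. The set $\Omega$ is convex, and $\nabla^2V\succeq\varrho\alpha/e$ on it. By the Brascamp–Lieb inequality, the law of $w$ conditioned on $\Omega$ has Poincaré constant at most $e/(\varrho\alpha)$. We use a theorem of E. Milman [23]: two log-concave probability measures on a Euclidean space at total variation distance at most $1/2$ have Poincaré constants within an absolute factor of each other. Hence the law of $w$ has Poincaré constant $C_P\le C/(\varrho\alpha)\le1$.

4. Let $g(\theta)$ be bounded with mean zero. Put $h:=\mathbb E[g\mid w]$ and $\mathcal E:=\mathbb E(g-h)^2$. Since $\nabla h=-\operatorname{Cov}(g,\chi\mid w)$, (21) gives

$$|\nabla h|^2\le\|\bar\chi\|_\infty\operatorname{Var}(g\mid w).$$

On $A':=\{\|\bar\chi\|_\infty>8\alpha\}$, Chebyshev's inequality and (21) give $\mathbb P(A\mid w)\ge1/2$. The event $A$ is independent of $\theta$, so

$$\mathbb E[h^2;A']\le2\,\mathbb E[h^2;A]\le4\mathcal E+4n^{-8}\,\mathbb Eg^2.$$

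By (21), the function $\ln\|\bar\chi\|_\infty$ is $1$-Lipschitz. The cutoff $\psi:=\min\{1,(1-\ln(\|\bar\chi\|_\infty/8\alpha))_+\}$ equals $1$ outside $A'$ and vanishes where $\|\bar\chi\|_\infty\ge8e\alpha$. The Poincaré inequality for $\psi h$ gives

$$\operatorname{Var}h\le2\operatorname{Var}(\psi h)+2\,\mathbb E[h^2;A']\le32e\,\alpha C_P\,\mathcal E+6\,\mathbb E[h^2;A'].$$

Therefore $\mathbb Eg^2=\mathcal E+\operatorname{Var}h\le C\mathcal E/\varrho+24n^{-8}\,\mathbb Eg^2$. By (10), $t_{\rm rel}\le C/\varrho$.

5. Let $v\in\mathcal H$ be a unit eigenvector for $\varrho$. By (21) and (23),

$$\mathbb E\,\partial_v^2V\le e\varrho\alpha+n\alpha\,\mathbb P(\Omega^c)\le4\varrho\alpha,$$

because Condition 5.1 implies $\varrho\ge n^{-1/2}$. The Cramér–Rao inequality gives $\operatorname{Var}\langle v,w\rangle\ge1/(4\varrho\alpha)$, whereas $\operatorname{Var}(\langle v,w\rangle\mid\theta)\le2/\alpha$. Hence $t_{\rm rel}\ge1/(8\varrho)$. ∎

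### F.2 Proof of Corollary 5.1

By affine invariance, the Gaussian is standard. Let $I$ and $O$ index the Gaussian points and the outliers. Put $\eta:=c'/\ln n$ with a small absolute constant $c'$; the constants of the corollary are chosen in terms of $c'$.

1. With probability at least $1-1/n$, the Gaussian points are in general position and satisfy

$$\Big\|\frac1{|I|}\sum_{i\in I}\hat y_i\hat y_i^\top-\mathrm{Id}\Big\|\le\eta,\qquad\max_{i\in I}\Big|\frac{|\hat y_i|^2}{d+1}-1\Big|\le\eta,\tag{25}$$

$$\Big\|\sum_{i\in I}v_i(\hat y_i\hat y_i^\top-\mathrm{Id})\Big\|_F^2\le C(n+d^2\ln n)|v|^2\quad\text{for all }v.\tag{26}$$

Here (25) is standard Gaussian concentration. For (26), view $\hat y_i\hat y_i^\top-\mathrm{Id}$ as independent vectors with second-moment matrix at most $2\,\mathrm{Id}$, and truncate them at norm $Cd$. Then apply the matrix Chernoff bound [24] to their outer products. It states that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $r$ has norm at most $C(\|\text{mean of the sum}\|+r\ln(N/\varepsilon))$ with probability $1-\varepsilon$.

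2. A set $J$ with $k(J)=k\ge1$ contains at most $d+1-k$ Gaussian points. Thus $\gamma(J)\ge\alpha(|I|-d-1+k)-bk$. This affine function of $k$ is positive at $k=0$. It is also positive at $k=d$, because $|O|<\nu(n-1)/(\nu+d)$. By Lemma 2.1, the posterior is proper and $V$ is coercive on $\mathcal H$.

Set $u_i^\circ=0$ on $I$, and minimize $V$ over the remaining coordinates. Then $ap_i+b\ell_i=\alpha$ on $O$, and so

$$\sum_{i\in O}p_i\le\sum_{i\in O}\ell_i\le\frac{\alpha|O|}b\le\eta.$$

The outliers therefore change $S$ and the quadratic form $M$ by a factor of at most $(1-\eta)^{-1}$. By (25), on $I$ we have $p_i=(1+O(\eta))/n$ and $\ell_i=(1+O(\eta))(d+1)/n$. Now (5) gives $\|\nabla V(u^\circ)\|_\infty\le C\eta\alpha$.

3. By (9), at $u^\circ$,

$$v^\top\nabla^2V\,v=\sum_i(ap_i+b\ell_i)v_i^2-a\langle p,v\rangle^2-b\Big\|\sum_iv_iz_iM^{-1/2}\hat y_i\hat y_i^\top M^{-1/2}\Big\|_F^2.$$

Given $v\in\mathcal H$, add a constant so that $\sum_{i\in I}v_i=0$. This preserves the form and does not decrease $|v|$. Only $O$ then contributes to $\langle p,v\rangle$, so $\langle p,v\rangle^2\le\eta\sum_ip_iv_i^2$.

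In the last term, the sum over $O$ has squared norm at most $(\sum_{i\in O}\ell_i|v_i|)^2\le\eta\sum_i\ell_iv_i^2$. By (25) and (26), the sum over $I$ has squared norm at most $Cn^{-2}(n+d^2\ln n)|v|^2$. Altogether,

$$v^\top\nabla^2V(u^\circ)\,v\ge\Big((1-C\eta)\alpha-C-\frac{Cd^2\ln n}n\Big)|v|^2\ge\frac\alpha2|v|^2.$$

Thus $\varrho\ge1/2$, Condition 5.1 holds, and Theorem 5.1 gives $t_{\rm rel}\le C$. ∎
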